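\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rstar}{\mathrm{R}^\star_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{H}}

\title{Online Learning with Many Experts and Little Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cm} bound the regret of prediction with expert advice by
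$\tO(\epsilon T+N+\sqrt{NT})$, where $N$ is the $\epsilon$-covering number of
the losses, however large the number $K$ of experts is. We ask whether $K$ can
also be removed from the learner's memory. This is possible for $N\le3$ and
impossible for $N\ge4$. In the latter case, a learner with $M$ bits has regret
$\Omega(\min\{T,\sqrt{NT}+K/M\})$ once $K$ is a large enough multiple of $N^2M$.

We also show that an additive term is the whole price of forgetting. We give an
algorithm with regret $\tO(\epsilon T+\sqrt{NT}+\mathrm{poly}(N)\,K/M)$ for all
$M$ between $\mathrm{poly}(N,\log KT)$ and $K$. For unstructured losses the
optimal regret is about $\sqrt{TK/M}$. A small covering number therefore turns
the cost of limited memory from a factor into a summand.
\end{abstract}

\section{Introduction}

We consider the game of \emph{prediction with expert advice} over $T$ rounds and
$K$ experts. Before the game, an environment fixes a sequence
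$L_T=(\ell_1,\ldots,\ell_T)$ of loss functions $\ell_t:[K]\to[-1,1]$. In round
$t$ the learner draws an expert $I_t$ and then sees all of $\ell_t$. She is
judged by her expected regret
\[
\mathrm{R}_T=\E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i)~.
\]

\citet{cm} studied the case in which $K$ is huge but the experts fall into $N$
unknown clusters of radius $\epsilon$. Their regret bound does not involve $K$.
Their algorithm keeps only a set $S$ of at most $N$ representatives and their
weights, so its memory hardly involves $K$ either. This would be a valuable
feature, since Exponential Weights pays for $K$ logarithmically in regret but
linearly in space.

However, the algorithm as printed (their Algorithm~2) does not attain the bound.
It adds an expert to $S$ when her loss \emph{in the current round} is more than
$2\epsilon$ away from that of each member of $S$. Take $\epsilon<1$ and three
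experts, with $S=\{1\}$ initially. Let $\ell_1=(1,-1,1)$, and for $t\ge2$ let
$\ell_t=(\sigma_t,-\sigma_t,-1)$ with independent uniform signs $\sigma_t$.
Expert~2 is added in the first round. Expert~3 always agrees with some member of
$S$, so she is never added and the expected regret is at least $T-1$.

The analysis needs a \emph{single} representative to stay close to a given
expert for a whole phase. Comparing entire histories ensures this and restores
the regret bound, but it requires a record for each of the $K$ experts. We ask
whether some other repair avoids this cost, and how much of the bound survives
when the learner cannot afford it.

\subsection{Our contributions}

We show that with four or more clusters no repair is free of $K$. A learner with
$M$ bits pays $\Omega(\min\{T,K/M\})$. Moreover, she pays $\Omega(\sqrt{NT})$
already against $O(N^2M)$ experts, whereas with unlimited memory it takes
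$2^{\Omega(N)}$ experts to force this regret. With three clusters,
polylogarithmic memory suffices.

We then show that these obstacles give the right trade-off. We construct an
algorithm that attains the bound of Cohen and Mannor plus
$\tO(\mathrm{poly}(N)\,K/M)$. This determines the memory needed for a prescribed
regret up to a factor of $\mathrm{poly}(N,\log KT)$. For example, if the number
of distinct experts is a constant $N\ge4$, then regret $\tO(\sqrt T)$ takes
$\widetilde\Theta(1+K/\sqrt T)$ bits. The best previous guarantee needs about
$K$ bits.

\subsection{Related work}

\paragraph{Experts with bounded memory.}
\citet{swxz} proved a regret lower bound of order $\sqrt{TK/M}$ for general
losses. After work of \citet{pz}, and concurrently with \citet{acns},
\citet{pr} matched it up to logarithmic factors; see \citet{bgwwz} for sliding
windows. \citet[Section~1.2]{pr} asked whether structure among the experts
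permits better trade-offs, and our results answer this for the covering number.
\citet{swxz} obtain regret $R$ from $\tO(K/R)$ bits when the best expert has
small loss. We make no assumption on the loss of the best expert.

\paragraph{Branching and low rank experts.}
For $N$ distinct experts, \citet{gofer} established the rate $\sqrt{NT}$, with a
lower bound that needs $N=O(\log K)$. Losses in an unknown subspace were treated
by \citet{hklm}, \citet{frs} and \citet{kl}. These algorithms store vectors of
length $K$. From \citet{hklm} we take the idea of giving up the rounds in which
the loss leaves the span of earlier losses.

\paragraph{Set disjointness.}
\citet{swxz} used disjointness to show that identifying the best expert is hard.
\citet{pr} alternate randomly between the two players' sets in a lower bound for
adaptive environments. Our $K/M$ bound is a simple oblivious variant of their
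construction. Our $\sqrt{NT}$ bound uses a different construction, analyzed with
the methods that \citet{bjks} and \citet{jayram} developed for multiparty
disjointness.

\paragraph{Algorithmic ingredients.}
We use random pools of experts \citep{swxz,pz}, linear sketches \citep{ams},
continuous exponential weights \citep{cover}, cuts through the center of gravity
\citep{grunbaum}, and projected gradient descent \citep{zinkevich}.

\section{Preliminaries and Main Results}

We first describe the model and two tools, and then state our results.
Throughout, $T\ge2$.

\subsection{Learners with bounded memory}

\begin{definition}
An \emph{$M$-bit learner} carries a state in $\{0,1\}^M$ between rounds. Her
prediction $I_t$ is a randomized function of $t$ and the state. Her next state
is a randomized function of $t$, the state, $I_t$ and $\ell_t$.
\end{definition}

Computation within a round is unrestricted, both in our lower bounds and in our
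algorithms. Random bits that are reused count towards the state.

Expert $j$ \emph{$\epsilon$-covers} expert $i$ on a set of rounds if
$|\ell_t(i)-\ell_t(j)|\le\epsilon$ in each of them. The covering number
$\N(\epsilon,L_T)$ is the least size of a set of experts such that every expert
is $\epsilon$-covered on $[T]$ by one of its members. We write $\Rstar$ for the
minimax regret of $M$-bit learners over sequences with $\N(\epsilon,L_T)\le N$.
All parameters are known to the learner.

Exponential Weights on $k$ experts has regret $O(\sqrt{T\log k})$ \citep{cbl}.
Rounding the losses to multiples of $1/T$ adds $O(1)$ to this and lets it run in
$O(k\log T)$ bits.

\subsection{Two tools}

Both lemmas are proved in Appendix~\ref{app}. The first is a form of the known
subadditivity of the squared Hellinger distance
$\Hel^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$; compare \citet{jayram}.

\begin{lemma}\label{lem:hel}
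Let $P,Q$ be two laws of a finite sequence of finitely valued random variables.
Let $P_l,Q_l$ be the conditional laws of the $l$th variable given the earlier
ones, and let $\Gamma=\E_P\sum_l\Hel^2(P_l,Q_l)$. Then the total variation
distance between $P$ and $Q$ is at most $5\sqrt\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:lc}
Let $\mu$ have a log-concave density on $\R^N$ and mean $\bar w$. Let $F$ be a
closed convex set with $\mu(F)\ge3/4$, and let $f$ be an affine function with
standard deviation $\sigma$ under $\mu$. Then:
\begin{enumerate}
\item[(a)] $\bar w\in F$;
\item[(b)] if $f\le f(\bar w)+a$ on $F$, then $\sigma\le9a$;
\item[(c)] if $\sigma\le1/2$, then $\ln\E_{w\sim\mu}e^{f(\bar w)-f(w)}\le6\sigma^2$.
\end{enumerate}
\end{lemma}

\subsection{Main results}

Our first result is the lower bound. It is proved for $\epsilon=0$, so it holds
for every $\epsilon$.

\begin{theorem}\label{thm:lower}
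Let $N\ge4$ and $M\ge1$, and let $K$ exceed an absolute constant.
\begin{enumerate}
\item[(a)] $\Rstar\ge\min\{T/3,\ \Omega(K/M)\}$. This holds even for i.i.d.\
binary losses.
\item[(b)] If $K\ge900N^2M$ and $T\ge N$, then $\Rstar\ge\sqrt{NT}/40$.
\end{enumerate}
In particular, $\Rstar=\Omega(\min\{T,\sqrt{NT}+K/M\})$ whenever $K\ge900N^2M$.
\end{theorem}

The next result shows that the two terms only add.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that for $4\le N\le K$,
$0\le\epsilon\le1$ and $M\ge cN^3\log^3(KT)$,
\[
\Rstar=O\left(\epsilon T+\sqrt{NT\log(NT)}+N^9\log^2(NT)\left\lceil\frac KM\right\rceil\right).
\]
\end{theorem}

We have not tried to optimize the exponent of $N$. Solving the two theorems for
$M$ gives the following.

\begin{corollary}
Let $4\le N\le K$, with $K$ above an absolute constant. Suppose that $R<T/3$ and
that $R$ is at least a large enough constant times
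$\epsilon T+\sqrt{NT\log(NT)}+N^9\log^2(NT)$. Then $\Omega(K/R)$ bits are
necessary for regret $R$, and $O((1+K/R)N^9\log^3(KT))$ bits are sufficient.
\end{corollary}

Finally, the condition $N\ge4$ in Theorem~\ref{thm:lower} cannot be relaxed.

\begin{theorem}\label{thm:three}
If $N\le3$, then $O(\log^3(KT))$ bits suffice for regret $O(\epsilon T+\sqrt T)$.
\end{theorem}

\section{Lower Bounds}

In both constructions the environment is random and ignores the learner. A lower
bound on the average regret therefore holds for some fixed sequence.

\subsection{Four distinct experts}

In the unique disjointness problem, Alice and Bob hold $A,B\subseteq[K]$ with
$|A\cap B|\le1$ and must decide whether the sets meet. Every public-coin
protocol with error at most $1/3$ uses $\Omega(K)$ bits \citep{ks,razborov}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\ell^A$ equal $-1$ on $A$ and $1$ elsewhere, and define $\ell^B$ likewise.
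In each round a fair coin selects $\ell^A$ or $\ell^B$. The losses of an expert
depend only on her membership in $A$ and in $B$, so $\N(0,L_T)\le4$.

Suppose a learner has regret at most $R$ on all such environments. If
$A\cap B=\{i^\star\}$, then $i^\star$ always has loss $-1$, and every other
expert has nonnegative expected loss. As $I_t$ is independent of the coin of
round $t$, we get $\sum_t\Prob(I_t\ne i^\star)\le R$.

Assume $R<T/3$ and let $n=\lfloor3R\rfloor+1\le T$. Alice and Bob pick $t\in[n]$
uniformly and simulate $t-1$ rounds, using public coins throughout. In each
round the player who knows the loss function sends the next state. They then
compute $I_t$ and exchange two bits to test whether $I_t\in A\cap B$. They never
err on disjoint sets, and otherwise they err with probability at most
$R/n<1/3$. Hence $3RM+2=\Omega(K)$.
\end{proof}

\subsection{Regret $\sqrt{NT}$ from polynomially many experts}

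The usual lower bound halves the set of candidates for the best expert about $N$
times, which takes exponentially many experts. We instead hide the best expert
in a fresh crowd each time. A learner with enough memory would notice that one
expert belongs to every crowd, but an $M$-bit learner cannot.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $n=\lfloor N/2\rfloor-1\ge N/5$. Form $n$ blocks of $B=\lfloor T/n\rfloor$
rounds, give any remaining rounds zero loss, and set $\gamma=1/(4\sqrt B)$.
Draw the following uniformly and independently: a block $h_i\in[n]$ and a value
$y_i\in\{-1,0,1\}$ for each expert $i$, a special expert $i^\star$, and signs
$s=(s_1,\ldots,s_n)$. Put
\[
x_k(i)=y_i\one\{h_i=k\}\quad(i\ne i^\star)~,\qquad x_k(i^\star)=s_k~.
\]
In round $t$ of block $k$ let $\ell_t=\sigma_tx_k$. Given all of the above, the
signs $\sigma_t$ are independent with mean $-\gamma s_k$. There are at most
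$2n+2\le N$ distinct experts.

Fix a round $t$ in block $k$ and let $Y=s_kx_k(I_t)\in[-1,1]$. In this round the
expected loss of $i^\star$ is $-\gamma$, and that of the learner is
$-\gamma\E Y$. It suffices to show that $\E Y\le2/3$, for then the regret is at
least $nB\gamma/3\ge\sqrt{nT/2}/12\ge\sqrt{NT}/40$.

We compare the true law $\Prob$ with two others. Under $\Prob'$ we set
$x_l(i^\star)=0$ for $l<k$ and change nothing else. Under $\Prob_0$ we treat
$i^\star$ like every other expert.

\emph{Step 1: the law $\Prob_0$.} Here $s_k$ affects only the $B$ signs of block
$k$. The relative entropy between their laws for $s_k=1$ and $s_k=-1$ is
$B\gamma\ln\frac{1+\gamma}{1-\gamma}\le3B\gamma^2$. By Pinsker's inequality,
$\E_0Y\le\sqrt{3B\gamma^2/2}\le1/3$.

\emph{Step 2: from $\Prob_0$ to $\Prob'$.} The law of $(s,x_1,\ldots,x_k)$ under
$\Prob'$ is its law under $\Prob_0$ conditioned on $x_k(i^\star)=s_k$. Its
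density with respect to $\Prob_0$ is thus $\frac{3n}K|\{i:x_k(i)=s_k\}|$, which
has mean $1$ and variance at most $3n/K$. Given $(s,x_1,\ldots,x_k)$, the law of
$Y$ is the same in both cases. Hence $\E'Y\le\E_0Y+\sqrt{3n/K}$.

\emph{Step 3: from $\Prob'$ to $\Prob$.} Let
$\Theta=(i^\star,s,(h_i)_{i\ne i^\star})$, and let $Z_l$ be the learner's state
after block $l$. Under both laws, the losses of different blocks are independent
given $\Theta$, so the states form a Markov chain given $\Theta$. Let $Q_l^a$ be
the law of $Z_l$ given $(\Theta,Z_{l-1})$ when $x_l(i^\star)=a$, and let
$\bar Q_l=\frac13\sum_aQ_l^a$. For $l<k$ the chain moves by $Q_l^{s_l}$ under
$\Prob$ and by $Q_l^0$ under $\Prob'$.

Fix $l<k$. Under $\Prob_0$, and given $(s,h,Z_{l-1})$, the values $y_i$ with
$h_i=l$ are independent and uniform. Their mutual informations with $Z_l$
therefore sum to at most the entropy of $Z_l$, which is at most $M$. The expert
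$i^\star$ is uniform and $\Prob_0(h_{i^\star}=l)=1/n$. So, conditioned on
$h_{i^\star}=l$, the term of $i^\star$ has expectation at most $nM/K$. Under this
conditioning $(\Theta,Z_{l-1})$ is distributed as under $\Prob'$. That is,
\[
\E'\Big[\tfrac13\sum_a\KL(Q_l^a\,\|\,\bar Q_l)\Big]\le\frac{nM}K~.
\]
By the triangle inequality for $\Hel$ and the bound $2\Hel^2\le\KL$,
\[
\E'\Hel^2(Q_l^0,Q_l^{s_l})\le
\E'\big[\KL(Q_l^0\,\|\,\bar Q_l)+\KL(Q_l^{s_l}\,\|\,\bar Q_l)\big]\le\frac{3nM}K~.
\]
By Lemma~\ref{lem:hel}, the laws of $(\Theta,Z_0,\ldots,Z_{k-1})$ under $\Prob'$
and $\Prob$ are within $5n\sqrt{3M/K}$ in total variation. Given this vector,
$Y$ has the same law under both. Altogether,
\[
\E Y\le\frac13+\sqrt{\frac{3n}K}+10n\sqrt{\frac{3M}K}
\le\frac13+10N\sqrt{\frac MK}\le\frac23~.\qedhere
\]
\end{proof}

\section{Algorithm}

This section proves Theorem~\ref{thm:upper}. Like Cohen and Mannor, we grow a
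set $S$ of representatives. We divide time into \emph{windows}, split the experts
into $b$ batches of size at most $\lceil K/b\rceil$, and watch one random batch
in each window. An expert who is not covered by $S$ on a window is then caught
with probability $1/b$.

This alone is not enough. The best expert may imitate a different representative
in each of about $b$ windows before she is caught, and tracking that many
switches costs $\sqrt{bT}$. To avoid this cost we learn over \emph{virtual}
experts $w\in\R^N$, among whom the best expert is a single fixed point. We use
$S$ only to imitate the current virtual expert. When imitation becomes
impossible, we occasionally discard the virtual experts that cannot be imitated.
Doing so lowers the potential enough to pay for the failures.

\subsection{Virtual experts}\label{sec:virtual}

An $\epsilon$-cover partitions the experts into at most $N$ \emph{cells}, within
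which losses never differ by more than $2\epsilon$. The learner does not know
the cells. In round $t$ she can join any two experts whose current losses differ
by at most $2\epsilon$. We call the connected components the \emph{groups} of
round $t$.

Each group is a union of cells. A shortest path meets each cell at most twice,
so losses within a group differ by at most $4N\epsilon$. Let $\hat\ell_t(i)$ be
the midpoint of the range of losses in the group of $i$. Then
\[
\ell_t=\hat\ell_t+r_t~,\qquad\|\hat\ell_t\|_\infty\le1~,\qquad\|r_t\|_\infty\le2N\epsilon~.
\]

Let $U\subseteq\R^K$ be the span of the indicators of all groups of all rounds.
Its vectors are constant on cells, so $\dim U\le N$. Build a basis
$\one,v_1,\ldots,v_m$ of $U$ online, by keeping each indicator that is outside
the span of the basis so far. To $v=\lambda_0\one+\sum_k\lambda_kv_k$ attach the
affine function
\[
f_v(w)=\lambda_0+\sum_{k=1}^m\lambda_kw(k)~,\qquad w\in\R^N~.
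\]
It is determined as soon as $v$ lies in the span of the current basis. Expert
$i$ corresponds to the point $w^i=(v_1(i),\ldots,v_m(i),0,\ldots,0)$, in the
sense that $f_v(w^i)=v(i)$ for all $v\in U$. For the analysis, define
\[
P=\mathrm{conv}\{(v_1(i),\ldots,v_m(i)):i\in[K]\}\times[0,1]^{N-m}\subseteq[0,1]^N~.
\]
The basis is linearly independent, so the first factor contains a
full-dimensional lattice simplex, of volume at least $1/m!$. Therefore
\begin{equation}\label{eq:P}
\mathrm{vol}(P)\ge N^{-N}~,\qquad\text{and}\qquad|f_v|\le\|v\|_\infty\ \text{ on }P~.
\end{equation}

The set $S$ is fixed during a window. Let $W\subseteq U$ be the span of $\one$
and the indicators of the groups seen so far in the window. A distribution $p$
on $S$ \emph{imitates} $w$ if $\ip pv=f_v(w)$ for all $v\in W$. The points that
can be imitated form a polyhedron $F$, which equals $\R^N$ when the window
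opens.

We use the freedom in choosing an imitation to control the residuals $r_t$.
Given $w_t\in F$ and $q_t\in\R^S$, let $p_t$ be the imitation of $w_t$ closest
to $q_t$ in the Euclidean norm. The optimality conditions give a
\emph{multiplier} $u_t\in W$ and a vector $\nu\ge0$ with $\ip\nu{p_t}=0$ and
$p_t-q_t=u_t|_S+\nu$. Hence
\begin{equation}\label{eq:kkt}
\ip{q_t-p_t}{p-p_t}\le f_{u_t}(w_t)-f_{u_t}(w)\qquad\text{whenever $p$ imitates $w$.}
\end{equation}

\subsection{The procedure}

We may assume that $\epsilon\ge1/T$, since increasing $\epsilon$ cannot increase
the covering number. Set
\begin{gather*}
\kappa=10^{-4}~,\qquad D=N\ln(NT)+4~,\qquad
\eta=\min\left\{\sqrt{\frac DT},\ \frac\kappa{20N^7b}\right\},\qquad J=\lceil8D\rceil~,\\
\alpha=\frac1{N^3\epsilon}~,\qquad\tau=\left\lceil\frac{N^3}\epsilon\right\rceil,\qquad
\rho=32N^3\eta~,\qquad\beta=\frac\eta{\kappa\alpha}~.
\end{gather*}
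Algorithm~\ref{alg} maintains a convex set $C$ and a linear function $G$. At any
moment, $\mu$ denotes the distribution on $C$ with density proportional to
$e^{-G}$. To \emph{open a window} means to set $W=\mathrm{span}\{\one\}$, to
reset the next $q_t$ to the point mass on expert~$1$, and to draw a uniformly
random batch.

\begin{algorithm}[ht]
\caption{Exponential Weights on Virtual Experts}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Set}: $S=\{1\}$, $C=[0,1]^N$, $G=0$, and open a window.
\FOR{$t=1,2,\ldots,T$}
\STATE Let $w_t$ be the mean of $\mu$. Compute $p_t$ and $u_t$ as in \eqref{eq:kkt}.
\STATE Predict $I_t\sim p_t$ and observe $\ell_t$. Call the round \emph{regular} if $\hat\ell_t\in W$.
\STATE Draw $\xi_t\sim\mathrm{Bernoulli}(\beta)$ and let
$g_t=\eta\one\{t\text{ is regular}\}f_{\hat\ell_t}+\kappa\xi_tf_{u_t}$.
\STATE Add to $G$ the linear part $\tilde g_t$ of $g_t$, with coefficients rounded to multiples of $1/(NT)$.
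\STATE Let $q_{t+1}$ be $p_t-\alpha r_t|_S$, rounded to multiples of $N^{-4}$.
\STATE Add the indicators of the groups of round $t$ to $W$.
\IF{$\mu(F)<3/4$ (the window \emph{fails})}
\STATE With probability $\rho$, \emph{cut}: $C\gets C\cap F$.
\STATE If there have been $J$ cuts since the last restart, \emph{restart}: $C\gets[0,1]^N$, $G\gets0$.
\ENDIF
\IF{the window failed, or has lasted $\tau$ rounds, or $t=T$}
\STATE If the batch has experts that no member of $S$ $2\epsilon$-covers on the window, add one to $S$.
\STATE Open a new window if $t<T$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $C$ has zero volume at the end of a round, the algorithm halts and follows
expert~1 from then on. Otherwise each round begins with $\mu(F)\ge3/4$, so
$w_t\in F$ by Lemma~\ref{lem:lc}(a) and $p_t$ exists. The members of $S$ lie in
different cells, so $|S|\le N$. It follows that
$\|\alpha r_t|_S\|^2\le4N^{-3}\le1/16$. Rounding moves $q_{t+1}$ by at most
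$N^{-3}$. Thus $q_t$ is within distance $2$ of every distribution on $S$, both
before and after rounding. In particular $d_t:=\|q_t-p_t\|\le2$.

\subsection{Analysis}

We bound the regret first and count memory afterwards. Let $i^\star$ be the best
expert, and let $\delta_j$ denote the point mass on $j$.

Call round $t$ \emph{safe} if every expert is $2\epsilon$-covered by a member of
$S$ on the rounds of the current window up to and including $t$. The safe rounds
of a window form a prefix of it. A window is \emph{bad} if it has an unsafe
round. If $j$ covers $i$ in this way, then they have shared a group throughout
the window, so $\delta_j$ imitates $w^i$. By convexity, and since no $f_v$
depends on the last $N-m$ coordinates,
\begin{equation}\label{eq:safe}
P\subseteq F\quad\text{in a safe round, both before and after $W$ is updated.}
\end{equation}

For a safe round let $z_t=\max_j\ip{q_t-p_t}{\delta_j-p_t}$, where $j$ ranges
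over the members of $S$ that $2\epsilon$-cover $i^\star$ on the window up to and
including $t$. Note that $|z_t|\le\sqrt2d_t$. Let
\[
X_t=\kappa(\beta-\xi_t)z_t+2100\kappa^2\xi_td_t^2-\kappa\beta d_t^2/2~.
\]
In other rounds set $z_t=X_t=0$. Write $n_{\rm bad}$, $n_{\rm fail}$ and
$n_{\rm cut}$ for the numbers of bad windows, failed windows and cuts.

\begin{lemma}\label{lem:event}
With probability at least $2/3$, all of the following hold:
(i) $n_{\rm bad}\le10Nb$;
(ii) no bad window ends in a cut;
(iii) $\xi_t=0$ in all unsafe rounds;
(iv) $\rho n_{\rm fail}/2\le n_{\rm cut}+3$;
(v) $\sum_tX_t\le3$.
\end{lemma}

\begin{proof}
The batch has no effect until its window ends. Hence each bad window enlarges
$S$ with conditional probability at least $1/b$, and so $\E n_{\rm bad}\le Nb$.
By Markov's inequality, (i) fails with probability at most $1/10$. The losses are
fixed in advance, so whether a round is safe is determined before its coins are
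tossed. Thus (ii) fails with probability at most $\rho Nb\le1/100$. Likewise,
(iii) fails with probability at most $\beta\tau Nb\le2\eta N^7b/\kappa\le1/10$.

At a failed window, the quantity $\exp(\rho n_{\rm fail}/2-n_{\rm cut})$ is
multiplied by a factor of mean $e^{\rho/2}(1-\rho(1-1/e))\le1$. Its final
expectation is at most $1$, so (iv) fails with probability at most $e^{-3}$.

For (v), consider a safe round and condition on the past, which determines $z_t$
and $d_t$. The number $y=-\kappa z_t+2100\kappa^2d_t^2$ satisfies
$|y|\le2\kappa d_t\le1$. Hence
$\ln\E e^{\xi_ty}\le\beta(e^y-1)\le\beta(y+y^2)$, and
\[
\ln\E e^{X_t}\le\beta\left(\kappa z_t-\kappa d_t^2/2+y+y^2\right)
\le\beta\kappa d_t^2\,(2104\kappa-1/2)\le0~.
\]
So (v) also fails with probability at most $e^{-3}$. The five probabilities sum
to less than $1/3$.
\end{proof}

From now on we assume (i)--(v). By (ii) and \eqref{eq:safe} we always have
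$P\subseteq C$, so the algorithm does not halt. Let
\[
\Delta_t=\one\{t\text{ is regular}\}\big(\ip{p_t}{\hat\ell_t}-\hat\ell_t(i^\star)\big)~,
\qquad a_t=\eta\Delta_t+\kappa\xi_tz_t\in[-1,1]~.
\]
The next lemma shows that every cut earns a constant.

\begin{lemma}\label{lem:potential}
$\displaystyle\sum_ta_t\le D+4000\eta^2T+2100\kappa^2\sum_t\xi_td_t^2-n_{\rm cut}/8$.
\end{lemma}

\begin{proof}
Let $\sigma_t$ be the standard deviation of $g_t$ under the distribution $\mu$
at the start of round $t$. In a regular round $|f_{\hat\ell_t}|\le1$ on $F$. By
\eqref{eq:kkt},
\begin{equation}\label{eq:u}
f_{u_t}\le f_{u_t}(w_t)+\sqrt2d_t\quad\text{on }F~.
\end{equation}
Lemma~\ref{lem:lc}(b) now gives $\sigma_t\le18\eta+13\kappa\xi_td_t\le1/2$, and
so $6\sigma_t^2\le4000\eta^2+2100\kappa^2\xi_td_t^2$.

The restarts divide the game into phases. Fix a phase with $k$ cuts, and consider
\[
\Psi=\ln\int_C\exp\Big(\sum_t\big(\tilde g_t(w_t)-\tilde g_t(w)\big)\Big)\,dw~,
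\]
where the sum is over the rounds of the phase so far. Initially $\Psi=0$, and
the integrand is always proportional to the density of $\mu$. Rounding changes
$g_t(w_t)-g_t(w)$ by at most $1/T$ on the cube. By Lemma~\ref{lem:lc}(c), the
update of $G$ thus raises $\Psi$ by at most $6\sigma_t^2+1/T$. A cut lowers it
by at least $\ln(4/3)\ge1/4$. At the end of the phase, therefore,
\[
\Psi\le1+6\sum_t\sigma_t^2-k/4~.
\]

For a lower bound, recall that $p_t$ imitates $w_t$, and that $\xi_t=1$ only in
safe rounds. Applying \eqref{eq:kkt} with $w=w^{i^\star}$ and the $\delta_j$
that attains $z_t$ gives $g_t(w_t)-g_t(w^{i^\star})\ge a_t$. For $w'\in P$,
\eqref{eq:P}, \eqref{eq:safe} and \eqref{eq:u} give
$g_t(w_t)-g_t(w')\ge-2\eta-\sqrt2\kappa d_t\ge-1$. So every point
$w=(1-1/T)w^{i^\star}+w'/T$ with $w'\in P$ satisfies
\[
\tilde g_t(w_t)-\tilde g_t(w)\ge a_t-3/T~.
\]
These points lie in $P\subseteq C$ and have volume at least $(NT)^{-N}$. Hence
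$\Psi\ge\sum_ta_t-3-N\ln(NT)$.

It follows that $\sum_ta_t\le D+6\sum_t\sigma_t^2-k/4$ within the phase. Every
phase but the last has $k=J\ge8D$, and then $D-k/4\le-k/8$. Summing over the
phases proves the lemma.
\end{proof}

\begin{lemma}\label{lem:regret}
$\displaystyle\sum_t\big(\ip{p_t}{\ell_t}-\ell_t(i^\star)\big)=O(\epsilon T+\sqrt{DT}+N^7bD)$.
\end{lemma}

\begin{proof}
We treat $\hat\ell_t$ and $r_t$ separately. A round that is not regular raises
$\dim W$, so each window has at most $N$ such rounds. The regret on
$\hat\ell_t$ is thus at most $\sum_t\Delta_t$ plus $2N$ per window.

The regret on $r_t$ is at most $4N\epsilon$ in any round. The unsafe rounds
therefore contribute at most $4N\epsilon\tau n_{\rm bad}\le80N^5b$, by (i).

Now take the safe rounds of one window, and let $j\in S$ $2\epsilon$-cover
$i^\star$ on all of them. These two experts share a group, so
$r_t(j)-r_t(i^\star)\le2\epsilon$. Moreover,
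\begin{align*}
\|p_t-\delta_j\|^2&=\|q_t-\delta_j\|^2-d_t^2+2\ip{q_t-p_t}{\delta_j-p_t}
\le\|q_t-\delta_j\|^2-d_t^2+2z_t~,\\
\|q_{t+1}-\delta_j\|^2&\le\|p_t-\delta_j\|^2-2\alpha\ip{p_t-\delta_j}{r_t}+8N^{-3}~.
\end{align*}
Here $q_{t+1}$ is taken before any reset, and $\|\alpha r_t|_S\|^2$ and the
rounding each contribute at most $4N^{-3}$. Combining these bounds,
\[
\ip{p_t}{r_t}-r_t(i^\star)\le
\frac{\|q_t-\delta_j\|^2-\|q_{t+1}-\delta_j\|^2}{2\alpha}+\frac{z_t-d_t^2/2}\alpha+6\epsilon~.
\]
The first term telescopes to at most $1/\alpha\le N^3$.

Each window thus has an overhead of at most $2N+N^3\le2N^3$, and there are at
most $n_{\rm fail}+T/\tau+1$ windows. So the total regret is at most
\[
\sum_t\Delta_t+\frac1\alpha\sum_{t\text{ safe}}\left(z_t-\frac{d_t^2}2\right)
+2N^3n_{\rm fail}+8\epsilon T+2N^3+80N^5b~.
\]
Since $\eta/\alpha=\kappa\beta$, the first three terms multiplied by $\eta$ equal
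\[
\sum_ta_t+\sum_{t\text{ safe}}\left(\kappa(\beta-\xi_t)z_t-\frac{\kappa\beta d_t^2}2\right)
+\frac{\rho n_{\rm fail}}{16}~.
\]
By Lemma~\ref{lem:potential} and (iii), and then by (iv) and (v), this is at most
\[
D+4000\eta^2T+\sum_tX_t+\frac{\rho n_{\rm fail}/2-n_{\rm cut}}8\le D+4+4000\eta^2T~.
\]
Dividing by $\eta$ and substituting its value completes the proof.
\end{proof}

\subsection{Implementation in small memory}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Vectors of $U$ are too long to store, so we store sketches of them. Let $\Pi$ be
a $30N\times K$ matrix with independent rows, each made of four-wise independent
uniform signs. It is described by $O(N\log K)$ bits. For a fixed $v\ne0$, the
product $Z$ of a row with $v$ has $\E Z^4\le3(\E Z^2)^2$ and $\E Z^2>0$. Hence
$Z\ne0$ with probability at least $1/3$. Each new row thus shrinks the kernel
within $U$, while it is nontrivial, with probability at least $1/3$. At most
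$3N$ rows are needed in expectation, so $\Pi$ is injective on $U$ with
probability at least $9/10$.

In that case, vectors of $U$ satisfy exactly the same linear relations as their
sketches, and the following state suffices to run Algorithm~\ref{alg}.
\begin{itemize}
\item The sketches of $\one,v_1,v_2,\ldots$, in $O(N^2\log K)$ bits. They allow
us to compute $f_v$ from $\Pi v$.
\item A basis of $W$ made of $\one$ and group indicators, each stored as its
sketch and its restriction to $S$. This takes $O(N^2\log K)$ bits, and it
determines $F$ and which $p$ imitate which $w$.
\item A copy of the previous item for each of the at most $J$ cuts defining $C$.
\item One bit for each pair of a batch member and a member of $S$, recording
whether their losses have stayed within $2\epsilon$ during the window.
\item The set $S$, the vector $q_t$, the index of the batch, counters, and the
coefficients of $G$.
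\end{itemize}
To bound the size of $G$, use Carath\'eodory's theorem to choose a solution of
$p_t-q_t=u_t|_S+\nu$ that involves only linearly independent vectors, among the
restricted basis vectors of $W$ and the coordinate vectors. All of these have
entries in $\{0,1\}$, so Cramer's rule gives $\|u_t\|_\infty\le2N\cdot N!$. By
Cramer's rule again, the coefficients of any $f_v$ have magnitude at most
$N!\,\|v\|_\infty$. Each coefficient of $G$ therefore takes $O(N\log N+\log T)$
bits. The whole state takes $N\lceil K/b\rceil+O(N^3\log^2(KT))$ bits.

Finally, run $k=\lceil\log_2T\rceil$ independent copies with
$b=\lceil4kNK/M\rceil$, and combine them by Exponential Weights on their losses
$\ip{p_t}{\ell_t}$. A copy that meets an undefined step or exceeds its memory
bound, because of a faulty sketch, halts. For a large enough $c$ we have
$b\le K$ and everything fits in $M$ bits.

Each copy satisfies the bound of Lemma~\ref{lem:regret} with probability at
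least $2/3-1/10>1/2$. So some copy satisfies it except with probability $1/T$,
and this event adds at most $2$ to the expected regret. Combining the copies
adds $O(\sqrt{T\log k}+1)$. Substituting $D=O(N\log(NT))$ and
$b=O(N\lceil K/M\rceil\log T)$ gives the theorem.
\end{proof}

\section{Three Clusters}

With three cells, a sketch can locate a missing representative at once. We use
the $L_0$ sampler of \citet[Theorem~2]{jst}, with the dimension padded to $KT$.
It maintains a vector $x\in\{-1,0,1\}^K$ under additive updates in
$O(\log^3(KT))$ bits. It returns nothing if $x=0$. For any fixed $x\ne0$, it
returns a nonzero coordinate with probability $1-O(1/T)$.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Use the groups of Section~\ref{sec:virtual} and start with $S=\{1\}$. Whenever a
group contains no member of $S$, add one of its experts to $S$. If this leaves
$S=\{1,j\}$ for the first time, then the round has exactly two groups, $A\ni1$
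and its complement. Store the state of the sampler on $\one_A$.

As long as $|S|=2$, do the following in each round that has two groups, with $1$
in a group $A'$ and $j$ in the other. Subtract $\one_{A'}$ in a copy of the
sampler, and add to $S$ the expert it returns, if any. An expert on which
$\one_A$ and $\one_{A'}$ differ was separated from $1$ in one round and from $j$
in the other. She therefore lies in the third cell. The first nonzero query is
determined by the losses, so it succeeds except with probability $O(1/T)$. We
stop adding experts once $|S|=3$.

Suppose the query succeeds, and consider a round in which $S$ does not grow. If
$|S|=1$, there is a single group. If $|S|=2$, there is a single group, or the
groups are $A$ and its complement. If $|S|=3$, every cell is represented. So in
each of these three phases, the best expert always shares a group with one fixed
member of $S$, and their losses differ by at most $12\epsilon$. Running
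Exponential Weights on $S$ afresh in each phase gives regret
$O(\epsilon T+\sqrt T)$.
\end{proof}

\section{Discussion and Open Problems}

A small covering number removes the number of experts from the regret, but from
four clusters on it cannot also remove it from the memory. Up to a factor of
$\mathrm{poly}(N,\log KT)$, regret $R$ costs $1+K/R$ bits, for $R$ ranging from
about $\epsilon T+\sqrt{NT}+\mathrm{poly}(N)$ to $T/3$. Without structure it
costs about $KT/R^2$ bits.

Several gaps remain. We do not know whether the term $K/M$ must carry any power
of $N$. The term $\epsilon T$ is inherited from \citet{cm}, and we do not claim
that it is optimal when $K/M$ is much smaller than $T$. Our algorithm computes
centers of gravity, and we have made no attempt to bound its running time. It
also assumes an oblivious environment.

Both lower bounds apply to the low rank model of \citet{hklm}, and the first
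uses losses of rank two. Our upper bound, however, relies on $S$ growing at most
$N$ times. It would be interesting to know whether rank $d$ alone permits regret
$\tO(\sqrt{dT}+\mathrm{poly}(d)\,K/M)$.

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:hel}}

\begin{proof}
Draw the sequence from $P$, and let $y_l=\sqrt{Q_l/P_l}-1$, evaluated at the
$l$th variable. Given the past, $y_l$ has mean $-\Hel^2(P_l,Q_l)$ and second
moment at most $2\Hel^2(P_l,Q_l)$. Hence $\E\sum_ly_l^2\le2\Gamma$. By the
orthogonality of martingale differences,
$\E|\sum_ly_l|\le\Gamma+\sqrt{2\Gamma}$.

The total variation distance equals $\E(1-\prod_l(1+y_l)^2)_+$. We claim that
\[
1-\prod_l(1+y_l)^2\le2\Big|\sum_ly_l\Big|+4\sum_ly_l^2~.
\]
If some $y_l<-1/2$, the right side exceeds $1$. Otherwise the claim follows from
$1-x\le-\ln x$ and $\ln(1+y)\ge y-y^2$. The distance is therefore at most
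$\min\{1,2\sqrt{2\Gamma}+10\Gamma\}\le5\sqrt\Gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lc}}

\begin{proof}
We use the following facts from \citet[Section~5]{lv}. Affine images of
log-concave distributions are log-concave. If $Z$ is a real log-concave variable
with mean $0$ and variance $1$, then $\Prob(Z\ge0)\ge1/e$, its density is at
most $1$, and $\Prob(|Z|>x)\le e^{1-x}$.

(a) If $\bar w\notin F$, then $F$ misses a closed halfspace whose boundary
passes through $\bar w$. This gives $\mu(F)\le1-1/e<3/4$, a contradiction.

For the other parts we may assume that $\sigma>0$. Let
$Z=(f(w)-f(\bar w))/\sigma$.

(b) We have $a\ge0$ by (a), and $\Prob(Z>a/\sigma)\le1/4$. Hence
$1/9\le1/e-1/4\le\Prob(0\le Z\le a/\sigma)\le a/\sigma$.

(c) The tail bound gives $\E|Z|^k\le e\,k!$. Therefore
$\E e^{-\sigma Z}\le1+e\sum_{k\ge2}\sigma^k\le1+6\sigma^2$.
\end{proof}

\end{document}
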